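\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\ZE}{\mathbb{Z}}
\newcommand{\ESP}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{On Convergence, Existence, Computation and Efficiency in Multi-objective Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Square-Root Law for Affine Costs}
\titlerunning{Multi-objective Congestion Games}
\institute{}
\maketitle

\begin{abstract}
We study unweighted atomic congestion games with \emph{vector-valued} costs, in which every agent combines the objectives with her own fixed positive weights. The agents' disagreement is measured by one number $\gamma$, an eigenvalue of their exchange rates. With two objectives, $\gamma^2$ is the largest rate divided by the smallest. Firstly, for affine costs, every sequence of improvements by a factor above $\sqrt\gamma$ terminates, and no smaller factor guarantees this. More generally, we find the exact threshold for polynomials of degree $p$ with nonnegative coefficients; it grows like $(p\gamma)^{p/(p+1)}$. Secondly, the threshold for the mere existence of approximate pure equilibria is the same up to a factor $p+1$. Thirdly, for fixed $p$ and tractable best responses, an approximate equilibrium within a constant of the threshold is computable in polynomial time. These results also hold for player-specific polynomial costs whose coefficients vary by a factor $\gamma$ across agents. Finally, we determine exactly the multi-objective coordination ratio of congestion games, in a free-disposal form; its original form admits no finite bound, even for affine costs.
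\end{abstract}

\section{Introduction}

Two drivers on the same road lose the same minutes and burn the same fuel, yet they need not agree on how much fuel a minute is worth. If they agree, their interaction is an ordinary congestion game. Rosenthal's potential \cite{rosenthal} then ensures that selfish improvements reach a pure equilibrium, whose worst-case inefficiency is known exactly \cite{ck,roughgarden}. If they disagree, however slightly, the potential is lost, and pure equilibria may disappear with it.

Multi-objective games \cite{blackwell,shapley} model such situations by keeping the objectives apart. Ismaili \cite{ismaili} studies their Pareto-Nash equilibria and introduces a set-valued coordination ratio. He points to two difficulties. (1)~A vector-valued potential makes Pareto improvements converge, but it does not control agents whose preferences refine the Pareto order. (2)~The classical efficiency bounds for congestion games do not carry over, because non-dominance conditions cannot be added up. He also proposes to confine the agents' weights to a polytope.

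In this work, we adopt that proposal and resolve both difficulties quantitatively for congestion games. Our main finding is that stability degrades much more slowly than the potential suggests. If all agents perceive costs within a factor $\gamma$ of a common scale, Rosenthal's argument gives a $\gamma$-approximate equilibrium. For affine costs, the right order is $\sqrt\gamma$. For instance, if the drivers' values of time differ by at most a factor $16$, and each of them switches only to more than halve her cost, then traffic settles. This holds on every network, for any number of drivers and any order of moves.

\textit{Related literature on existence and algorithms.}\quad
Vector-valued potentials were introduced in \cite{patrone}. Once weights are fixed, our games have player-specific costs. Such games have pure equilibria when actions are singletons \cite{milchtaich} or matroid bases \cite{ackermann}, or when costs differ by additive constants \cite{mavronicolas}. Gairing and Klimm \cite{gairing} characterize the sets of cost functions that guarantee exact equilibria. Approximate equilibria have mostly been studied for agents of different \emph{sizes} who share the same cost functions \cite{cf,cggpw}. For our setting, we know of no earlier guarantee better than the factor $\gamma$ above. With a single objective and fixed degree, constant-factor equilibria are computable in polynomial time \cite{cfgs}. We apply the phase scheme of that paper to a new potential.

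\textit{Works related to efficiency.}\quad
Tight single-objective bounds are known for exact \cite{ck,roughgarden} and approximate \cite{cks,bilo} equilibria. Meir and Parkes \cite{meir} bound a scalar social cost when agents perceive costs differently. Our result is set-valued and exact for every compact set of positive weights. Its lower bound couples, across objectives, the cyclic instances familiar from \cite{cks,roughgarden}.

In Section~\ref{sec:conv}, we find the exact threshold for convergence. In Section~\ref{sec:exist}, we show that approximate equilibria can fail to exist a factor $p+1$ below it. In Section~\ref{sec:comp}, we reach the threshold in polynomial time, up to a constant. In Section~\ref{sec:eff}, we determine the coordination ratio. The proofs follow the references.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{multi-objective congestion game} consists of:
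\begin{itemize}
\item agents $N=\{1,\ldots,n\}$, a finite set $E$ of resources, and for every agent $i$ a nonempty action-set $A^i\subseteq 2^E$;
\item objectives $1,\ldots,d$, and for every resource $e$ a cost $\bm c_e:\{1,2,\ldots\}\to\RE^d_{\ge0}$.
\end{itemize}
In action-profile $\bm a$, the \emph{load} $x_e(\bm a)$ is the number of agents using $e$, and agent $i$ incurs the vector $\bm c^i(\bm a)=\sum_{e\in a^i}\bm c_e(x_e(\bm a))$. The game has \emph{degree} $p\ge1$ if every coordinate of every $\bm c_e$ is a polynomial of degree at most $p$ with nonnegative coefficients. It is \emph{affine} if $p=1$.
\end{definition}

Throughout, $W\subset\RE^d_{>0}$ is a nonempty compact set of admissible weights. In a game \emph{with weights in $W$}, agent $i$ has a fixed $\bm w^i\in W$ and minimizes $v^i(\bm a)=\bm w^i\cdot\bm c^i(\bm a)$. For $K\ge1$, a \emph{$K$-move} is a deviation $b^i\in A^i$ with
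\[
v^i(\bm a)\;>\;K\,v^i(b^i,\bm a^{-i}).
\]
A \emph{$K$-equilibrium} is a pure action-profile with no $K$-move. These notions are unchanged when some $\bm w^i$ is multiplied by a positive number.

\begin{definition}
Let $\kappa_{jk}=\max_{\bm w\in W}w_j/w_k$. A \emph{cycle} is a sequence $(k_t)_{t\in\ZE_\ell}$ of $\ell\ge1$ distinct objectives. The \emph{spread} of $W$ is
\[
\gamma\;=\;\max_{\text{cycles}}\Big(\prod_{t\in\ZE_\ell}\kappa_{k_tk_{t+1}}\Big)^{1/\ell}\;\ge\;1 .
\]
\end{definition}

The spread is the max-times eigenvalue of the matrix $\kappa$. It does not depend on the units of the objectives, and it equals $1$ exactly when all weights are proportional. For $W=\{(1,\lambda)\mid\lambda_{\min}\le\lambda\le\lambda_{\max}\}$, it is $\sqrt{\lambda_{\max}/\lambda_{\min}}$.

The next lemma is the standard scaling argument of max-algebra \cite{butkovic}. Vectors are compared coordinatewise, and $\star$ is the coordinatewise product.

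\begin{lemma}\label{lem:scale}
Let $\bm g\in\RE^d_{>0}$ satisfy
\begin{equation}\label{eq:cycle}
\prod_{t\in\ZE_\ell}g_{k_t}\;\ge\;\prod_{t\in\ZE_\ell}\kappa_{k_tk_{t+1}}\qquad\text{for every cycle.}
\end{equation}
Then there is $\bm l\in\RE^d_{>0}$ such that every $\bm w\in W$ has a positive multiple between $\bm l$ and $\bm g\star\bm l$.
\end{lemma}
\begin{proof}
Give arc $(j,k)$ the value $\kappa_{jk}/g_j$. Let $l_j\ge1$ be the largest product of values along a walk starting at $j$, the empty walk included. The maximum exists because, by (\ref{eq:cycle}), deleting a cycle never lowers a product. Hence $\kappa_{jk}l_k\le g_jl_j$. Scale $\bm w$ so that $\min_k w_k/l_k=1$, and let $k$ attain the minimum. Then $l_j\le w_j\le\kappa_{jk}l_k\le g_jl_j$ for every $j$.\qed
\end{proof}

\textit{Reduced form.}\quad
Apply Lemma~\ref{lem:scale} with $\bm g=(\gamma,\ldots,\gamma)$, and split every resource into one copy per objective and nonzero monomial. A game of degree $p$ then takes the form
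\begin{equation}\label{eq:reduced}
v^i(\bm a)=\sum_{e\in a^i}\theta^i_e\,\alpha_e\,x_e(\bm a)^{p_e},\qquad \theta^i_e\in[1,\gamma],\quad\alpha_e>0,\quad p_e\in\{0,\ldots,p\}.
\end{equation}
The guarantees of Theorems~\ref{th:conv} and~\ref{th:algo} use only (\ref{eq:reduced}). They therefore cover all player-specific polynomial congestion games in which each coefficient varies by at most a factor $\gamma$ across agents. Our lower bounds for $W=\{(\gamma,1),(1,\gamma)\}$ are games of this sort.

\textit{Kinds and types.}\quad
If $\gamma>1$, the spread is attained on a cycle of length $\ell\ge2$. Let $\bm w^{(t)}\in W$ attain $\kappa_{k_tk_{t+1}}$, and choose $\sigma_t>0$ with $\kappa_{k_tk_{t+1}}\sigma_t=\gamma\sigma_{t+1}$ for all $t\in\ZE_\ell$. A resource of \emph{kind $t$ and size $s$} costs $s\sigma_tx^p$ on objective $k_t$ and nothing on the others. An agent of \emph{type $t$} has weights $\bm w^{(t)}$. After rescaling her weights,
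\begin{equation}\label{eq:types}
\text{type $t$ pays $\gamma s x^p$ on kind $t$, and $s x^p$ on kind $t+1$.}
\end{equation}

\section{The exact threshold for convergence}\label{sec:conv}

For $K\ge1$, let $\delta_p(K)=1-(1+K^{-1/p})^{-p}$. This quantity is positive and decreases with $K$. So there is a unique $K=K_p(\gamma)\ge1$ such that
\begin{equation}\label{eq:K}
K-1\;=\;(\gamma-1)\,\delta_p(K).
\end{equation}
Since $\delta_1(K)=1/(K+1)$, and $\delta_p(K)\sim pK^{-1/p}$ for large $K$, we have
\[
K_1(\gamma)=\sqrt\gamma,\qquad\qquad K_p(\gamma)\sim(p\gamma)^{p/(p+1)}\quad\text{as }\gamma\to\infty .
\]

\begin{theorem}\label{th:conv}
Let $W$ have spread $\gamma$, and let $K\ge1$. All sequences of $K$-moves are finite, in all games of degree $p$ with weights in $W$, if and only if $K\ge K_p(\gamma)$. In particular, every such game has a $K_p(\gamma)$-equilibrium, and every affine one has a $\sqrt\gamma$-equilibrium.
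\end{theorem}

The proof does not examine moves one at a time. It pairs each entry of an agent into a resource with her later exit, since she applies the same multiplier $\theta$ to both. A \emph{history} of a resource is a finite sequence of single entries and exits that starts and ends with the resource empty. A \emph{stay} $s$ is an entry together with the next exit of the same agent. Its \emph{entry level} $x_s$ is the load just after the entry. Its \emph{exit level} $y_s$ is the load just before the exit.

\begin{lemma}\label{lem:stay}
For every history, all multipliers $\theta_s\in[1,\gamma]$ and every $q\in\{0,\ldots,p\}$,
\[
\sum_s\theta_s\,y_s^q\;\le\;K_p(\gamma)\sum_s\theta_s\,x_s^q .
\]
\end{lemma}

The square root has a simple source. Let $X$ agents enter a linear resource and leave in the same order. Give multiplier $\gamma$ to the first $\mu X$ of them, and $1$ to the others. For large $X$, the ratio of the two sums tends to
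\[
\frac{1+(\gamma-1)(2\mu-\mu^2)}{1+(\gamma-1)\mu^2}.
\]
This peaks at $\mu=1/(1+\sqrt\gamma)$, with value $\sqrt\gamma$. Lemma~\ref{lem:stay} shows that no history does worse. For the converse in Theorem~\ref{th:conv}, we build a game in which all resources repeat this history forever.

\section{Existence has the same threshold, up to a factor $p+1$}\label{sec:exist}

A game whose dynamics cycle may still have an equilibrium elsewhere. The next theorem shows that this can improve the guarantee only by a constant.

\begin{theorem}\label{th:exist}
Let $W$ have spread $\gamma>1$, and let
\[
L_p(\gamma)=\sup_{M\in\{1,2,\ldots\}}\frac{\gamma(M+1)^p+M}{\gamma+M(M+1)^p}.
\]
For every $1\le K<L_p(\gamma)$, some game of degree $p$ with weights in $W$ and two actions per agent has no $K$-equilibrium. Moreover, $L_p(\gamma)>1$ and
\[
L_p(\gamma)\;>\;\frac{(p\gamma)^{p/(p+1)}}{p+1}\;\ge\;\frac{K_p(\gamma)}{p+1}.
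\]
\end{theorem}

For affine costs, the best factor that can always be guaranteed therefore lies between $\sqrt\gamma/2$ and $\sqrt\gamma$. With two objectives, it is of order $(\lambda_{\max}/\lambda_{\min})^{1/4}$. When $\lambda_{\max}=16\lambda_{\min}$, it lies between $3/2$ and $2$. If weights are unrestricted, no constant factor can be guaranteed, even with affine costs, two objectives and two types of agents.

\section{Computation}\label{sec:comp}

Theorem~\ref{th:conv} gives no polynomial bound on the number of moves. Running the algorithm of \cite{cfgs} on a common weighted sum is efficient, but guarantees only $O(\gamma)$. We obtain the optimal order. Say that best responses are \emph{tractable} if a sum of nonnegative resource prices can be minimized over each $A^i$ in polynomial time. This holds for explicit lists of actions and for paths in a network.

\begin{theorem}\label{th:algo}
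For every fixed $p$, there are a constant $C_p$ and a polynomial-time algorithm with the following guarantee. Given a game of degree $p$ with rational data, tractable best responses and weights of spread $\gamma$, it outputs a $C_p\,\gamma^{p/(p+1)}$-equilibrium.
\end{theorem}

Neither $\gamma$ nor $d$ needs to be fixed. By Theorem~\ref{th:exist}, no algorithm can guarantee a factor of smaller order, whatever its running time.

The algorithm works on a surrogate game that has an exact potential. It summarizes a resource of degree $q$ by two numbers: its load $x$, and the sum $y$ of its users' multipliers divided by about $\gamma^{p/(p+1)}$. The potential of the resource is
\begin{equation}\label{eq:psi}
\psi_q(x,y)\;=\;x^{q+1}+y^{q+1}+\frac{x^{q+1}y}{x+y},\qquad\psi_q(0,0)=0 .
\end{equation}
Its increments distort the true costs by only $O(\gamma^{p/(p+1)})$. Also, the approximate local minima of the total potential are within a factor of its global minimum that does not depend on $\gamma$. This second property is what the phase scheme of \cite{cfgs} requires.

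\section{Multi-objective coordination ratio}\label{sec:eff}

We now take the viewpoint of an analyst who knows $W$ but not the individual weights. Let $\bm C(\bm a)=\sum_i\bm c^i(\bm a)$ be the social cost.

\begin{definition}\label{def:weq}
Action-profile $\bm a$ is a \emph{$W$-equilibrium} if, for every agent $i$ and every $b^i\in A^i$, some $\bm w\in W$ satisfies $\bm w\cdot\bm c^i(\bm a)\le\bm w\cdot\bm c^i(b^i,\bm a^{-i})$.
\end{definition}

When $W$ is a polytope, these are the weak Pareto-Nash equilibria of the game proposed in \cite{ismaili}, which has one objective per vertex of $W$. They include the Nash equilibria for every choice of weights in $W$.

Written for costs, the ratio of \cite{ismaili} asks that every equilibrium outcome be at most $\bm\rho\star\bm z$ for some efficient outcome $\bm z$. For $d\ge2$, no finite $\bm\rho$ achieves this on all affine games, whatever $W$ is. Indeed, let two agents share a resource of cost $(x,0)$. One of them also pays $(0,\varepsilon)$ for that action, and has a private alternative of cost $(5/2,0)$. For small $\varepsilon>0$, sharing is an equilibrium with outcome $(4,\varepsilon)$, while the only efficient outcome is $(7/2,0)$.

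We therefore use the weaker, free-disposal form of the ratio. It bounds how much all objectives can be improved at once, and it is still the usual price of anarchy when $d=1$. For each objective $k$, fix a class $\CC_k$ of nonnegative nondecreasing functions. We assume that it is closed under multiplication by nonnegative numbers and contains a function with $c(1)>0$.

\begin{definition}
Vector $\bm\rho\in\RE^d_{>0}$ is a \emph{guaranteed ratio} if the following holds in every game whose costs on each objective $k$ belong to $\CC_k$. For every $W$-equilibrium $\bm a$, no action-profile $\bm o$ has $C_k(\bm a)>\rho_k\,C_k(\bm o)$ for all $k$.
\end{definition}

A \emph{list} for objective $k$ is a finite family of triples $(c,x,y)$, with $c\in\CC_k$ and integers $x,y\ge0$. With the convention $0\cdot c(0)=0$, its three totals are
\[
X=\sum x\,c(x),\qquad Y=\sum y\,c(y),\qquad Z=\sum y\,c(x+1).
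\]
Let $G_k(\rho)$ be the infimum of $X/Z$ over the lists with $X>\rho Y$ and $Z>0$. Such lists exist, so $G_k(\rho)$ is finite. This is a single-objective quantity. As we check in the proof, for $g\ge1$ we have $G_k(\rho)\ge g$ exactly when $g$-equilibria of single-objective games over $\CC_k$ have price of anarchy at most $\rho$.

\begin{theorem}\label{th:eff}
Vector $\bm\rho$ is a guaranteed ratio if and only if
\[
\prod_{t\in\ZE_\ell}G_{k_t}(\rho_{k_t})\;\ge\;\prod_{t\in\ZE_\ell}\kappa_{k_tk_{t+1}}\qquad\text{for every cycle of objectives.}
\]
When the condition fails, a strict pure Nash equilibrium with weights in $W$ violates $\bm\rho$. When it holds, $\bm\rho$ also applies to the expected social cost of every random action-profile that satisfies Definition~\ref{def:weq} in expectation, either unconditionally or conditionally on each action of the agent.
\end{theorem}

The unconditional case covers coarse correlated equilibria and the mixed equilibria of \cite{shapley}. The conditional case covers the revised mixed equilibria of \cite{ismaili}. Both mixed notions are taken here in the game whose objectives are the vertices of $W$.

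For affine costs, the price of anarchy of $g$-equilibria is exactly \cite{ck,cks}
\[
P(g)=\frac{g\,(h^2+3h+1)}{2h+1-g},\quad\text{where $h$ is the largest integer with }\frac{h^2}{h+1}\le g .
\]
Theorem~\ref{th:eff} then gives a closed form.

\begin{corollary}
For affine games, the least $\rho$ such that $(\rho,\ldots,\rho)$ is guaranteed is $P(\gamma)$. If $d=2$, then $\bm\rho$ is guaranteed if and only if $\bm\rho\ge(P(g_1),P(g_2))$ for some $g_1,g_2\ge1$ with $g_1g_2=\gamma^2$.
\end{corollary}

Some restriction on weights is necessary. Since every $G_k$ is finite, each $\bm\rho$ is violated once the spread is large enough. Hence, for $d\ge2$, unrestricted Pareto-Nash equilibria have no guaranteed ratio, for any cost classes.

\section{Conclusion: discussion and prospects}

In affine congestion games, disagreement on the objectives harms stability far less than efficiency. Approximate equilibria exist, and are reached by the dynamics, at factor $\sqrt\gamma$. The coordination ratio $P(\gamma)$ grows like $\gamma^2$.

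The convergence threshold and the coordination ratio are exact. The existence threshold is determined only up to a factor $p+1$, and we leave its constant open. Our lower bounds use general action-sets, and the games of Theorem~\ref{th:exist} have a number of agents exponential in $M$. Better guarantees may hold for small games or restricted networks. Finally, Lemma~\ref{lem:stay} needs an agent's weights to stay fixed between her entry and her exit. It would be interesting to know what remains of the square-root law for nonlinear utility functions.

\section{Proof of Lemma~\ref{lem:stay}}

Write $K=K_p(\gamma)$. The case $q=0$ follows from $K\ge1$, so let $q\ge1$. Let $n_j$ be the number of entries at level $j$. The load goes from $j-1$ to $j$ as often as from $j$ to $j-1$, so $n_j$ also counts the exits at level $j$. Hence
\[
S\;:=\;\sum_sx_s^q\;=\;\sum_sy_s^q\;=\;\sum_jn_j\,j^q .
\]

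(1) We first count the stays that enter low and exit high. For integers $0\le u<h$, we claim that
\begin{equation}\label{eq:count}
\#\{s\mid x_s\le u,\ y_s\ge h\}\;\le\;\sum_{j=h}^{h+u-1}n_j .
\end{equation}
Call a stay \emph{marked} if $x_s\le u$. At any moment, let $x$ be the load and $m$ the number of marked stays in progress. The most recent of these entered at level at least $m$, so $m\le u$. Consider
\[
\chi=\min\{m,\ (x-h+1)^+\},
\]
where $z^+=\max\{z,0\}$. This counter starts and ends at $0$, and it evolves as follows.
\begin{itemize}
\item A marked exit at level at least $h$ lowers both arguments by $1$, so it lowers $\chi$ by $1$. No exit raises $\chi$.
\item An entry at level $j<h$ leaves $\chi=0$.
\item An entry at level $j\ge h$ is unmarked, since $h>u$. It raises $\chi$ by at most $1$, and only if $j-h+1\le m\le u$.
\end{itemize}
The total decrease of $\chi$ equals its total increase, which proves (\ref{eq:count}).

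(2) Let $\varepsilon=K^{-1/q}\le1$. For a real $t>0$, apply (\ref{eq:count}) with $u=\lfloor\varepsilon t\rfloor$ and $h=\lfloor t\rfloor+1$. Every index $j$ on its right side satisfies $t<j\le(1+\varepsilon)t$. Therefore
\begin{align*}
\sum_s\big(y_s^q-Kx_s^q\big)^+
&=\int_0^\infty\#\{s\mid x_s\le\varepsilon t,\ y_s>t\}\;qt^{q-1}\,dt\\
&\le\sum_jn_j\int_{j/(1+\varepsilon)}^{j}qt^{q-1}\,dt\;=\;\delta_q(K)\,S .
\end{align*}
Moreover $\delta_q(K)\le\delta_p(K)$, because $(1+K^{-1/q})^q\le(1+K^{-1/p})^p$.

(3) For $\theta\in[1,\gamma]$ and real $z$, we have $\theta z\le z+(\gamma-1)z^+$. So, by (\ref{eq:K}),
\[
\sum_s\theta_s\big(y_s^q-Kx_s^q\big)\;\le\;(1-K)\,S+(\gamma-1)\,\delta_p(K)\,S\;=\;0 .
\]
This is the stated inequality.\qed

\section{Proof of Theorem~\ref{th:conv}}

\textit{Sufficiency.}\quad
It is enough to treat $K=K_p(\gamma)$. Put the game in the form (\ref{eq:reduced}), and take a finite sequence of $K$-moves starting at $\bm a$. We build a history for every resource. First, the agents enter the resources of $\bm a$ one at a time. Then, at each move, the mover exits all resources of her old action and enters all those of her new one. Finally, everyone exits.

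Give each stay of agent $i$ on resource $e$ the multiplier $\theta^i_e$. A mover's old cost is the sum of $\theta^i_e\alpha_ey_s^{p_e}$ over the stays that she ends. Her new cost is the sum of $\theta^i_e\alpha_ex_s^{p_e}$ over those that she begins. The initial entries contribute at most $\sum_iv^i(\bm a)$, and the final exits contribute a nonnegative amount. Multiplying Lemma~\ref{lem:stay} by $\alpha_e$ and summing over resources gives
\[
\sum_{\text{moves}}\big(\text{old cost}-K\cdot\text{new cost}\big)\;\le\;K\sum_iv^i(\bm a).
\]
Each term on the left is positive and belongs to a finite set determined by the game. So the number of moves is bounded.

\medskip
\textit{Necessity.}\quad
Let $1\le K<K_p(\gamma)$. Then $\gamma>1$, and we use the kinds and types of (\ref{eq:types}), with $\ell\ge2$. Let $\beta=1/(1+K^{-1/p})$, so that $K(1-\beta)^p=\beta^p=1-\delta_p(K)$. For a large integer $X$, put $u=\lfloor(1-\beta)X\rfloor$, $n=\ell(X+1)$, and
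\[
\eta_j=\ell j\quad(1\le j\le u),\qquad\qquad\eta_j=\ell j-1\quad(u<j\le X).
\]
Then $0<\eta_1<\cdots<\eta_X<n$.

The resources are the elements $e\in\ZE_{2n}$, with kind $e\bmod\ell$ and size $1$. For $\tau\in\ZE$, let
\[
S_\tau=\{\tau-\eta_j\bmod 2n\mid1\le j\le X\}.
\]
Agent $i\in\{1,\ldots,n\}$ has type $i\bmod\ell$ and the two disjoint actions $S_i$ and $S_{i+n}$. By (\ref{eq:types}), in either action she has multiplier $\gamma$ on the $j$-th resource if $j\le u$, and multiplier $1$ otherwise.

Consider the periodic schedule in which, at each time $\tau\in\ZE$, the agent congruent to $\tau$ modulo $n$ switches from $S_{\tau-n}$ to $S_\tau$. Modulo $2n$, resource $e$ is entered at the times $e+\eta_j$ and left at the times $e+n+\eta_j$. So it fills up from empty and then empties in the same order. Its $j$-th entry has level $j$, and the matching exit has level $X+1-j$. Hence, at every move, the old cost minus $K$ times the new cost equals
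\[
(1-K)\sum_{j=1}^Xj^p+(\gamma-1)\sum_{j=1}^u\big((X+1-j)^p-Kj^p\big).
\]
Multiplied by $(p+1)/X^{p+1}$, this tends, as $X\to\infty$, to
\[
1-K+(\gamma-1)\big(1-\beta^{p+1}-K(1-\beta)^{p+1}\big)\;=\;1-K+(\gamma-1)\,\delta_p(K).
\]
The limit is positive because $K<K_p(\gamma)$. For large $X$, the schedule is therefore an infinite sequence of $K$-moves.\qed

\section{Proof of Theorem~\ref{th:exist}}

Fix $M\ge1$, and use again the kinds and types of (\ref{eq:types}). The digraph below belongs to a known family of examples with large out-degree, going back to Thomassen \cite{thomassen}; see also \cite{devos}. In a congestion game, an agent who influences another must also pay for the resource they share. We control this cost by sizing resources with a stationary distribution.

\textit{The digraph.}\quad
The agents are the nodes of the complete $M$-ary tree with root at depth $0$ and leaves at depth $\ell M-1$. A node at depth $h$ has type $-h\bmod\ell$. Every internal node has a \emph{tree arc} to each of its children. Every leaf has a \emph{back arc} to each of its ancestors at depths $0,\ell,\ldots,(M-1)\ell$. These are proper ancestors, since $\ell\ge2$.

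Every node has out-degree $M$, every arc goes from some type $t$ to type $t-1$, and the digraph is strongly connected. So the simple random walk on it has a positive stationary distribution $(s_i)$, which satisfies
\begin{equation}\label{eq:stat}
\sum_{j\,:\,j\to i}s_j\;=\;M s_i\qquad\text{for every node }i.
\end{equation}

\textit{The game.}\quad
Agent $i$ owns two resources $e_{i,0}$ and $e_{i,1}$. They have size $s_i$, and their kind is her type. Her action $b\in\{0,1\}$ consists of:
\begin{itemize}
\item her own resource $e_{i,b}$;
\item resource $e_{j,1-b}$, if $j\to i$ is a tree arc;
\item resource $e_{j,b}$, for every back arc $j\to i$.
\end{itemize}
By (\ref{eq:types}), her multiplier is $\gamma$ on her own resource and $1$ on the others. A resource can be used only by its owner and her out-neighbors, so no load exceeds $M+1$.

\textit{No equilibrium.}\quad
Fix an action-profile. Call an agent $i$ who plays $b$ \emph{crowded} if all her out-neighbors use $e_{i,b}$. An internal node that is not crowded has a child who plays the same action as she does. So, if no internal node is crowded, all nodes on some path from the root to a leaf play the same action. That leaf is then crowded. Thus some agent $i$ is always crowded.

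By (\ref{eq:stat}), she pays at least $s_i\big(\gamma(M+1)^p+M\big)$. After switching she is alone on her own resource, so she pays at most $s_i\big(\gamma+M(M+1)^p\big)$. If $K<L_p(\gamma)$, this is a $K$-move for a suitable choice of $M$.

\textit{Estimates.}\quad
Taking $M=1$ gives $L_p(\gamma)\ge(2^p\gamma+1)/(\gamma+2^p)>1$. Next, let $r=(p\gamma)^{1/(p+1)}$ and $M=\lfloor r\rfloor\ge1$. Then
\[
L_p(\gamma)\;>\;\frac{1}{(M+1)^{-p}+M/\gamma}\;\ge\;\frac1{r^{-p}+p\,r^{-p}}\;=\;\frac{r^p}{p+1}.
\]
Finally, Bernoulli's inequality gives $\delta_p(r^p)=1-\big(1-\frac1{r+1}\big)^p\le\frac p{r+1}$. Hence
\[
(\gamma-1)\,\delta_p(r^p)\;\le\;\frac{r^{p+1}-p}{r+1}\;\le\;r^p-1,
\]
where the last step uses $r^p\ge r$ and $p\ge1$. By (\ref{eq:K}), $K_p(\gamma)\le r^p$.\qed

\section{Proof of Theorem~\ref{th:algo}}

In this proof, the constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$, and $0^0=1$.

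\textit{Preprocessing.}\quad
Take $W=\{\bm w^1,\ldots,\bm w^n\}$. Let $r\in\{1,2,4,\ldots\}$ be least such that (\ref{eq:cycle}) holds with all $g_k=r^{p+1}$. Then $r\le2\gamma^{1/(p+1)}$. The Bellman--Ford algorithm, run with products, finds $r$ and the vector $\bm l$ of Lemma~\ref{lem:scale} in polynomial time. This yields the form (\ref{eq:reduced}) with rational data and $\theta^i_e\in[1,r^{p+1}]$. It suffices to find an $O(r^p)$-equilibrium.

If $r\ge n$, let every agent take the action that would be best if she were alone. This is an $n^p$-equilibrium, and we are done. Assume from now on that $r<n$.

\textit{The surrogate game.}\quad
A \emph{partial profile} $S$ assigns actions to some of the agents. Let $x_e(S)$ be its load on $e$, let $y_e(S)$ be the sum of $\theta^i_e/r^p$ over the users of $e$, and let $z_e(S)=x_e(S)+y_e(S)$. With $\psi$ as in (\ref{eq:psi}), put
\[
\Psi(S)=\sum_e\alpha_e\,\psi_{p_e}\big(x_e(S),y_e(S)\big).
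\]
For partial profiles $S$ and $F$ on disjoint sets of agents, define
\begin{align*}
\Psi(S\mid F)&=\Psi(S\cup F)-\Psi(F),\\
T(S\mid F)&=\sum_e\alpha_e\Big(x_e(S)\,x_e(S\cup F)^{p_e}+y_e(S)\,z_e(S\cup F)^{p_e}\Big).
\end{align*}
Note that $T(S\mid F)$ does not decrease when agents are added to $F$. On the nonnegative quadrant, away from the origin, differentiation gives
\[
(q+1)x^q\le\partial_x\psi_q\le2(q+1)x^q,\qquad
\partial_y\psi_q=(q+1)y^q+\frac{x^{q+2}}{(x+y)^2}\asymp(x+y)^q .
\]
For each resource, integrate along the segment from $(x_e,y_e)(F)$ to $(x_e,y_e)(S\cup F)$. Both coordinates stay below their final values, and on the second half of the segment they are at least half those values. Hence
\begin{equation}\label{eq:equiv}
\Psi(S\mid F)\;\asymp\;T(S\mid F).
\end{equation}

The \emph{surrogate cost} of agent $i$ is $D^i(\bm a)=\Psi(a^i\mid\bm a^{-i})$. These costs have the exact potential $\Psi$. They are sums of nonnegative rational resource prices, so surrogate best responses are computable in polynomial time. Since $x_e\le z_e\le2r\,x_e$, we have
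\[
r^{-p}\,v^i(\bm a)\;\le\;T(a^i\mid\bm a^{-i})\;\le\;(1+2^p)\,v^i(\bm a).
\]
By (\ref{eq:equiv}), an $O(1)$-equilibrium of the surrogate game is an $O(r^p)$-equilibrium of the true game. From now on, moves and best responses refer to the surrogate game.

\begin{lemma}\label{lem:stretch}
Let $S\cup F$ be an action-profile in which no agent of $S$ has a $2$-move. Let $O$ assign any actions to the agents of $S$. Then $\Psi(S\mid F)\lesssim\Psi(O\mid F)$.
\end{lemma}
\begin{proof}
Write $\bm a=S\cup F$, and let $o^i$ be the action of agent $i$ in $O$. Inside sums over resources, write $q$ for $p_e$, $x_S$ for $x_e(S)$, and so on. By the hypothesis and (\ref{eq:equiv}),
\begin{align*}
T(S\mid F)&=\sum_{i\text{ in }S}T(a^i\mid\bm a^{-i})\;\lesssim\;\sum_{i\text{ in }S}T(o^i\mid\bm a^{-i})\\
&\le\sum_e\alpha_e\Big(x_O(x_F+x_S+x_O)^q+y_O(z_F+z_S+z_O)^q\Big)\\
&\lesssim T(O\mid F)+\sum_e\alpha_e\,z_O\,z_S^q .
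\end{align*}
For $0<\varepsilon\le1$, we have $z_Oz_S^q\le\varepsilon z_S^{q+1}+\varepsilon^{-p}z_O^{q+1}$, as one sees by comparing $z_O$ with $\varepsilon z_S$. Also $z_S^{q+1}\le2^q(x_S^{q+1}+y_S^{q+1})$, so $\sum_e\alpha_ez_S^{q+1}\lesssim T(S\mid F)$, and likewise for $O$. Taking for $\varepsilon$ a small constant gives $T(S\mid F)\lesssim T(O\mid F)$. We conclude by (\ref{eq:equiv}).\qed
\end{proof}

\textit{Scales.}\quad
The rest of the proof adapts the analysis of \cite{cfgs}. Since $r<n$, there is $\Lambda=n^{O(1)}$ such that every price of resource $e$ lies in $[\alpha_e,\Lambda\alpha_e]$. Let $\|b\|=\sum_{e\in b}\alpha_e$ and $m_i=\min_{b\in A^i}\|b\|$. Every agent starts on an action that attains $m_i$, and she only switches to best responses. So $\|a^i\|\le\Lambda m_i$ at all times. We use three consequences.
\begin{itemize}
\item Every surrogate cost of agent $i$ is at least $m_i$.
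\item Adding agent $i$ to a partial profile, with any action that she holds during the run, raises $\Psi$ by an amount in $[m_i,\Lambda^2m_i]$.
\item Exchanging two such actions of agent $i$ changes the cost of any action of another agent by at most $2\Lambda^2m_i$.
\end{itemize}
Agents with $m_i=0$ use no resource of (\ref{eq:reduced}) and are ignored.

\textit{The algorithm.}\quad
A constant $Q\ge2$ and a number $H=\Theta(n\Lambda^4)$ are fixed below. Let $\mu_k=H^{-k}\max_im_i$ and $B_k=\{i\mid\mu_{k+1}<m_i\le\mu_k\}$, so that $B_{-1}=\emptyset$. Run phases $k=-1,0,1,\ldots$, skipping those with $B_k\cup B_{k+1}=\emptyset$. In phase $k$, as long as an agent of $B_k$ has a $Q$-move or an agent of $B_{k+1}$ has a $2$-move, let one such agent switch to a best response.

Every move of phase $k$ lowers $\Psi$ by more than $\mu_{k+2}$. The whole phase lowers it by at most $n\Lambda^2\mu_k$. At most $2n$ phases are run, so the number of moves is at most $2n^2\Lambda^2H^2=n^{O(1)}$.

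\textit{The agents of $B_k$ who move in phase $k$ are small.}\quad
Let $R$ be the set of these agents. Let $S$ and $O$ be their actions at the start and at the end of the phase. Let $F$ be the actions of the agents outside $R\cup B_{k+1}$, which do not change during the phase. Put $\Delta=n\Lambda^2\mu_{k+1}$. Adding the agents of $B_{k+1}$ to a partial profile raises $\Psi$ by an amount in $[0,\Delta]$.

When phase $k-1$ ends, no agent of $R$ has a $2$-move. Applying Lemma~\ref{lem:stretch} at that time, and then removing $B_{k+1}$, gives a constant $c_1\ge1$ with
\begin{equation}\label{eq:a1}
\Psi(S\mid F)\;\le\;c_1\big(\Psi(O\mid F)+\Delta\big).
\end{equation}
Let $\lambda_i$ be the cost of $i\in R$ just after her last move of the phase. That move lowers $\Psi$ by at least $(Q-1)\lambda_i$, and no move raises $\Psi$. The potential starts at most at $\Psi(S\cup F)+\Delta$ and ends at least at $\Psi(F)$. So
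\begin{equation}\label{eq:a2}
(Q-1)\sum_{i\in R}\lambda_i\;\le\;\Psi(S\mid F)+\Delta .
\end{equation}
Now add the agents of $O$ to $F$ in the order of their last moves. When agent $i$ made her last move, $F$ and all the earlier agents were already in place. By (\ref{eq:equiv}) and the monotonicity of $T$, her increment is $O(\lambda_i)$. So, for a constant $c_2\ge1$,
\begin{equation}\label{eq:a3}
\Psi(O\mid F)\;\le\;c_2\sum_{i\in R}\lambda_i .
\end{equation}
The constants $c_1$ and $c_2$ depend on neither $Q$ nor $H$. Set $Q=1+2c_1c_2$. Then (\ref{eq:a1})--(\ref{eq:a3}) give
\begin{equation}\label{eq:a4}
\sum_{i\in R}m_i\;\le\;\Psi(S\mid F)\;\le\;(1+2c_1)\,n\Lambda^2\mu_{k+1}.
\end{equation}

\textit{Correctness.}\quad
An agent $i\in B_k$ has no $Q$-move at the end of phase $k$, and she never moves again. Any agent $j$ who moves later either belongs to $B_{k+1}$ and moves in phase $k+1$, or has $m_j\le\mu_{k+2}$. By (\ref{eq:a4}) for phase $k+1$, the values $m_j$ of these agents sum to $O(n\Lambda^2\mu_{k+2})$.

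So, between the end of phase $k$ and the end of the run, the cost of each action of agent $i$ changes by $O(n\Lambda^4\mu_{k+2})$. Choose $H=\Theta(n\Lambda^4)$ large enough that this is at most $\mu_{k+1}/2<m_i/2$. Each of her costs is then multiplied by a number in $[1/2,3/2]$. The output is therefore a $3Q$-equilibrium of the surrogate game.\qed

\section{Proof of Theorem~\ref{th:eff}}

We first note that every list for objective $k$ satisfies
\begin{equation}\label{eq:strict}
X>\rho Y\quad\Longrightarrow\quad X>G_k(\rho)\,Z .
\end{equation}
Indeed, suppose that $X>\rho Y$, so that $X>0$. If $Z=0$, the conclusion is clear. Otherwise, append a triple $(\varepsilon c,0,1)$ with $c(1)>0$ and $\varepsilon>0$ small. This preserves $X>\rho Y$ and strictly lowers $X/Z$, so $X/Z$ exceeded the infimum.

\medskip
\textit{Sufficiency.}\quad
Let $g_k=G_k(\rho_k)$ satisfy the cycle inequalities. Cycles of length one give $g_k\ge1$, so Lemma~\ref{lem:scale} provides a vector $\bm l$. Let $\bm a$ be a $W$-equilibrium, possibly random, and let $\bm o$ be an action-profile. Scale the weights that justify not deviating to $o^i$ so that they lie between $\bm l$ and $\bm g\star\bm l$. Since costs are nonnegative, we obtain
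\begin{equation}\label{eq:summable}
\bm l\cdot\ESP\,\bm c^i(\bm a)\;\le\;(\bm g\star\bm l)\cdot\ESP\,\bm c^i(o^i,\bm a^{-i}).
\end{equation}
In the conditional case, this holds given each action of agent $i$, and we average over her actions.

For objective $k$, form the list with one triple $\big(\Pr[\bm a=\bm b]\,c_{e,k},\ x_e(\bm b),\ x_e(\bm o)\big)$ for each resource $e$ and each action-profile $\bm b$. Its totals satisfy
\[
X_k=\ESP\,C_k(\bm a),\qquad Y_k=C_k(\bm o),\qquad Z_k\ge\sum_i\ESP\,c^i_k(o^i,\bm a^{-i}),
\]
where the inequality holds because costs are nondecreasing. Summing (\ref{eq:summable}) over agents gives $\sum_kl_kX_k\le\sum_kl_kg_kZ_k$. So $X_k\le g_kZ_k$ for some $k$. By (\ref{eq:strict}), $X_k\le\rho_kY_k$, as required.

\medskip
\textit{Necessity.}\quad
Let the cycle $(k_t)_{t\in\ZE_\ell}$ violate its inequality, and write $\kappa_t=\kappa_{k_tk_{t+1}}$. For each $t$, choose a list for objective $k_t$ with $X_t>\rho_{k_t}Y_t$ and $Z_t>0$, in such a way that
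\[
\nu\;:=\;\Big(\prod_t\frac{X_t}{\kappa_tZ_t}\Big)^{1/\ell}\;<\;1 .
\]
Rescale the functions of each list so that $X_{t+1}=\nu\kappa_tZ_t$ for every $t$. The definition of $\nu$ makes these equations consistent around the cycle.

Let $m$ be at least $x+y$ for all the triples. The agents are the pairs $(t,j)\in\ZE_\ell\times\ZE_m$. Agent $(t,j)$ has weights $\bm w\in W$ with $w_{k_t}/w_{k_{t+1}}=\kappa_t$, and two actions $a$ and $o$. For each triple $(c,x,y)$ of list $t$ and each $j\in\ZE_m$, create a resource that costs $c$ on objective $k_t$ and nothing on the others. Put it in
\begin{itemize}
\item action $a$ of agents $(t-1,j+1),\ldots,(t-1,j+x)$, and
\item action $o$ of agents $(t,j+x+1),\ldots,(t,j+x+y)$.
\end{itemize}
The two actions of an agent are disjoint, even when $\ell=1$.

Let $\bm a$ and $\bm o$ be the profiles in which everyone plays $a$ and $o$, respectively. In $\bm a$, agent $(t,j)$ pays $X_{t+1}$ on objective $k_{t+1}$. After deviating, she would instead pay $Z_t$ on objective $k_t$. As $X_{t+1}<\kappa_tZ_t$, profile $\bm a$ is a strict Nash equilibrium. Furthermore,
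\[
C_{k_t}(\bm a)=mX_t\;>\;\rho_{k_t}\,mY_t=\rho_{k_t}C_{k_t}(\bm o)\qquad\text{for every }t.
\]
For each objective $k$ outside the cycle, add to one agent's action $a$ a private resource with a tiny positive cost on $k$. The equilibrium remains strict, and $C_k(\bm a)>0=C_k(\bm o)$. Hence $\bm\rho$ is not guaranteed.

\medskip
\textit{Meaning of $G_k$.}\quad
Let $g\ge1$. In a single-objective game over $\CC_k$, a $g$-equilibrium and an optimum give a list with $X\le gZ$, as in the sufficiency part. If $G_k(\rho)\ge g$, then (\ref{eq:strict}) yields $X\le\rho Y$. If $G_k(\rho)<g$, the construction above, with $\ell=1$ and $g$ in place of $\kappa_t$, yields a $g$-equilibrium that costs more than $\rho$ times the optimum.\qed

\end{document}
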